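# The Best Compromise Between Logistic Regression and Normal Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

Logistic regression is valid whenever the log odds are linear, but it is inefficient when the populations are normal. Call a classification procedure *safe* if its large-sample expected excess error rate never exceeds that of logistic regression, locally uniformly over distributions with linear log odds and mildly regular densities. This article characterizes the greatest efficiency a safe procedure can have under the normal model, or under any other regular parametric model, as the sample size grows with the dimension $p$ fixed. For equally likely normal populations, exactly a fraction $\rho_p$ of the loss of logistic regression is unavoidable. We have $\rho_1=\rho_2=1$, but $\rho_{10}<.01$. The fraction is evaluated up to a factor tending to one as $p\to\infty$, and its exponential order is $(2/e)^{p/2}$. No safe procedure that merely chooses between the two methods gains any efficiency.

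## 1. INTRODUCTION AND SUMMARY

A $p$-dimensional vector $x$ is to be assigned to population $y=1$ or $y=0$, using $n$ independent labelled cases. Suppose that the log odds are linear,

$$\pi(x)\equiv\text{prob}\{y=1\mid x\}=\frac1{1+e^{-b'\tilde x}},\qquad \tilde x\equiv\binom1x,\quad b\equiv\binom{\beta_0}{\beta}.\tag{1.1}$$

The best known special case is the normal model

$$x\mid y\sim N_p(\mathbf m_y,\Sigma),\qquad \Delta^2\equiv(\mathbf m_1-\mathbf m_0)'\Sigma^{-1}(\mathbf m_1-\mathbf m_0)>0.\tag{1.2}$$

Logistic regression estimates $b$ from (1.1) alone. Normal discrimination uses maximum likelihood under (1.2). Efron [10] compared them by their *regret*, the amount by which the error rate exceeds that of the optimal rule. For equally likely normal populations, the asymptotic relative efficiency of logistic regression is

$$\text{ARE}=\Big(1+\frac{\Delta^2}4\Big)e^{-\Delta^2/8}\int_{-\infty}^\infty\frac{\varphi(t)}{\cosh(\Delta t/2)}\,dt,\tag{1.3}$$

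where $\varphi$ is the standard normal density. This is only .343 at $\Delta=4$. Efron interpreted the loss as the cost of validity outside (1.2), and left open how best to select one of the methods or to combine them.

How much of that cost is necessary? Call a procedure *safe* if its asymptotic expected regret is no larger than that of logistic regression throughout (1.1). The requirement is imposed along convergent sequences of distributions, so it covers departures from normality that are too small to detect. Section 2 gives the precise definition.

Our main conclusion is that, for equally likely normal populations, the supremum of the efficiencies of all safe procedures, linear or not, is

$$\text{Eff}^*=\frac1{1+\rho_p(\text{ARE}^{-1}-1)}.\tag{1.4}$$

Here $p\rho_p$ is the least risk at the origin of any minimax estimator of a $p$-variate normal mean. We have $\rho_1=\rho_2=1$ and, as $p\to\infty$,

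$$\rho_p\sim\tfrac12\,\text{prob}\{\chi^2_p>T_p+5\},\qquad T_p=2p+(1+o(1))(6p\log p)^{1/2},\tag{1.5}$$

with $T_p$ defined exactly at (5.1).

Thus (1.3) is the true cost of robustness in one or two dimensions only. The following tabulation uses the upper bound (4.3) for $\rho_p$, so for $p\ge3$ the efficiencies shown are rounded lower bounds.

| $p$ | 1, 2 | 3 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| Bound on $\rho_p$ | 1 | .296 | .135 | .043 | .008 | .0004 |
| $\Delta=2.5$ | .786 | .925 | .964 | .988 | .998 | 1.000 |
| $\Delta=3$ | .641 | .858 | .930 | .977 | .996 | 1.000 |
| $\Delta=3.5$ | .486 | .762 | .875 | .957 | .992 | 1.000 |
| $\Delta=4$ | .343 | .638 | .794 | .924 | .985 | .999 |

If $\Delta^2=\alpha p$ and $p\to\infty$, then $\text{Eff}^*$ tends to one when $\alpha\le4(1-\log2)=1.227\ldots$, and to zero otherwise.

The theory is not confined to (1.2). In any regular parametric model within (1.1), logistic regression loses a sum of eigenvalues $\lambda_1+\cdots+\lambda_p$ relative to maximum likelihood. Theorem 1 identifies the part of this sum that a safe procedure must lose. It also gives a single procedure that comes arbitrarily close to the bound for a whole list of models. Theorem 2 shows that the unavoidable part is at most the sum of the two largest eigenvalues, and finds its exponential order for an arbitrary spectrum. Theorem 4 shows that the gain is lost if we insist on choosing between the two estimates. For linear procedures and equally likely normal populations, it is also lost if we require the whole distribution of the regret to be no worse.

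Several ingredients are known.

- Doing well at a favored point subject to a bound on the risk is the proposal of Hodges and Lehmann [13]. Bickel [6] reduced the corresponding problem for nested parametric models to one about a normal mean, and Theorem 1 follows his plan. See also [2, 12].
- Berger [3, 4] studied the normal mean problem by way of Stein's unbiased risk estimate. The estimator behind (4.3), and the smallness of that bound, belong to this work.
- Hansen [11] and Cheng, Liao and Shi [9] showed that shrinkage toward a restricted estimate can dominate an unrestricted one asymptotically.
- For discrimination, weighted combinations of the two likelihoods were proposed in [7]. Convex fitting criteria are compared in growing dimension in [16].

The shrinkage results show that some gain is possible. They do not say how large the best gain is. To my knowledge, the lower bounds of Theorems 2 and 3, the estimator attaining (1.5), and the resulting solution of the discrimination problem are new. In particular, (4.3) turns out to exceed $\rho_p$ by more than any power of $p$.

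Throughout, $n\to\infty$ with $p$ fixed, and statements about large $p$ concern the resulting limits. Nothing is claimed when (1.1) fails. For a given $p\ge3$ we characterize and bound $\rho_p$, but have no closed form for it.

## 2. REGRET AND SAFE PROCEDURES

Let $\mathcal L$ consist of the distributions $P$ of $(y,x)$ that satisfy (1.1) with $\beta\ne0$, and under which $x$ has a positive continuous density $f$ with $(1+|x|)^{p+5}f(x)$ bounded. Write $P_n\to P$ if $b_n\to b$, if $f_n\to f$ uniformly on compact sets, and if one such tail bound holds for all $n$.

A *procedure* turns the training set into a classification rule, which may be nonlinear or randomized. If the rule selects population 1 with probability $\phi(x)$, its regret is

$$\text{Reg}_P=\int\{(1-\phi)F^++\phi F^-\}\,dx,\qquad F\equiv(2\pi(x)-1)f(x),\tag{2.1}$$

where $F^\pm$ are the positive and negative parts of $F$. Write $\text{Reg}_P(c)$ for the regret of the linear rule $c'\tilde x>0$. Define the surface integral

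$$H\equiv\frac1{4|\beta|}\int_{b'\tilde x=0}\tilde x\tilde x'f(x)\,dS.\tag{2.2}$$

This matrix has rank $p$, and $Hb=0$.

*Lemma 1:* If $P_n\to P$ and $e_n\to0$, then $\text{Reg}_{P_n}(b_n+e_n)=e_n'He_n+o(|e_n|^2)$.

*Proof:* Rotate so that $\beta=(\gamma,0,\dots,0)'$ with $\gamma>0$, and write $x=(t,v)$. The optimal boundary under $P$ is a plane $t=t_0$. For each $v$, the rules $b_n$ and $b_n+e_n$ disagree on a $t$-interval of length $|e_n'\tilde x|/\gamma+o(|e_n|)$, where $\tilde x$ is evaluated at $(t_0,v)$. This length is at most a constant times $|e_n|(1+|v|)$. On the interval, $|2\pi_n-1|$ is asymptotic to $\gamma/2$ times the distance from the optimal endpoint, and is bounded by a constant times that distance. Integrate in $t$ and use dominated convergence in $v$. ∎

Along any sequence $P_n\to P$, the logistic regression estimate $\bar b$ has the usual linear expansion, with influence function

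$$\bar\psi\equiv\bar V\tilde x\,(y-\pi(x)),\qquad\bar V\equiv[E\,\pi(1-\pi)\tilde x\tilde x']^{-1},\tag{2.3}$$

evaluated at $P_n$. By Lemma 1, the limiting distribution of $n\,\text{Reg}_{P_n}(\bar b)$ has mean

$$\bar r\equiv\operatorname{tr}H\bar V.$$

For a general procedure define

$$r_{\mathcal L}(P)\equiv\sup_{P_n\to P}\ \lim_{c\to\infty}\ \limsup_{n\to\infty}\ E_{P_n}\min(n\,\text{Reg}_{P_n},c).\tag{2.4}$$

The truncation at $c$ is the customary way of avoiding questions about convergence of moments. The procedure is *safe* if $r_{\mathcal L}(P)\le\bar r(P)$ for every $P\in\mathcal L$.

A family $\mathcal M=\{P_\theta\}\subset\mathcal L$, with $\theta$ in an open Euclidean set, is *regular* if the following conditions hold locally uniformly in $\theta$.

1. The density is bounded by $Ke^{-|x|/K}$ for some $K$.
2. The log density has two $\theta$-derivatives, continuous in $(\theta,x)$ and bounded by a polynomial in $|x|$.
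3. The information matrix is nonsingular, and some estimator of $\theta$ is $\sqrt n$-consistent.

The normal model, with unknown population probabilities, means and covariance, is regular. Define $r_{\mathcal M}(\theta)$ by (2.4), using only the sequences $P_{\theta_n}$ with $\theta_n\to\theta$.

Let $\hat\psi$ be the projection of $\bar\psi$ on the span of the scores of $\mathcal M$ at $\theta$, and put

$$D_\theta\equiv\bar\psi-\hat\psi,\qquad V\equiv E\hat\psi\hat\psi',\qquad W\equiv ED_\theta D_\theta'=\bar V-V.\tag{2.5}$$

Each score has the form $h'\tilde x(y-\pi)+k(x)$, where $h$ is the corresponding derivative of $b$. Its covariance with $\bar\psi$ is $h$. Hence $V$ is the Cramér–Rao bound for $b$, and $\hat r\equiv\operatorname{tr}HV$ is the asymptotic regret of an efficient estimate. The *efficiency* of a procedure is $\hat r/r_{\mathcal M}(\theta)$.

Finally, let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the $p$ largest eigenvalues of $HW$. Then

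$$\bar r-\hat r=\lambda_1+\cdots+\lambda_p.\tag{2.6}$$

In the normal model $\hat\psi$ is a polynomial in $x$ for each $y$, and no nonzero linear combination of the components of $\bar\psi$ is. So $W$ is nonsingular and every $\lambda_i$ is positive. By Lemmas 2 and 3 of [10], there is one eigenvalue for the intercept of the boundary and there are $p-1$ equal ones for its angle. Neither value depends on $p$. For equally likely populations the two values coincide, the nonzero eigenvalues of $H\bar V$ are also all equal, and $\hat r/\bar r$ is (1.3).

## 3. THE LEAST REGRET OF A SAFE PROCEDURE

Let $X\sim N(\mu,I)$. For nonnegative weights $\lambda$, write $|v|_\lambda^2=\sum\lambda_iv_i^2$, with inner product $\langle\cdot,\cdot\rangle_\lambda$, and put

$$R_\lambda(\mu,\delta)\equiv E_\mu|\delta(X)-\mu|^2_\lambda.$$

The estimator $\delta$ is *minimax* if this risk is at most $\sum\lambda_i$ for all $\mu$. Define

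$$C(\lambda)\equiv\inf_{\delta\text{ minimax}}R_\lambda(0,\delta),\qquad\rho(\lambda)\equiv\frac{C(\lambda)}{\sum\lambda_i},\tag{3.1}$$

and let $\rho_p$ be the value of $\rho$ for $p$ equal weights. Zero weights can be deleted without changing $C$: set the corresponding means to zero and average $\delta$ over those coordinates. A general quadratic loss is reduced to this form by a rotation.

*Lemma 2:* (a) The infimum in (3.1) is attained. The function $C$ is homogeneous, subadditive and continuous.

(b) Given the dimension and $\epsilon>0$, there is a constant $K$ with the following property. Whenever $\sum\lambda_i\le1$, some minimax estimator $X-g(X)$ has risk at most $C(\lambda)+\epsilon$ at the origin, where $g$ is bounded by $K$, has Lipschitz constant at most $K$, and depends measurably on $\lambda$.

*Proof:* Regard the coordinates of $\delta$ with positive weight as elements of $L^2(N(0,I))$. Each risk is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and weak compactness of bounded sets gives attainment. The same argument, applied to minimizers for weights $\lambda^{(n)}\to\lambda$, gives $C(\lambda)\le\liminf C(\lambda^{(n)})$.

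Following Bhattacharya [5], combine two estimators by $\delta''_i=(\lambda_i\delta_i+\lambda'_i\delta'_i)/(\lambda_i+\lambda'_i)$. By convexity,

$$R_{\lambda+\lambda'}(\mu,\delta'')\le R_\lambda(\mu,\delta)+R_{\lambda'}(\mu,\delta').\tag{3.2}$$

This proves subadditivity, and homogeneity is clear. Taking $\delta'=X$ gives $C(\lambda+\lambda')\le C(\lambda)+\sum\lambda_i'$. Since $\lambda^{(n)}\ge(1-\epsilon)\lambda$ eventually, we get $\limsup C(\lambda^{(n)})\le C(\lambda)$.

For (b), round $\lambda$ down to a point $\lambda^\circ$ of a finite grid. By uniform continuity, the grid can be chosen so that always

$$C(\lambda^\circ)+\textstyle\sum(\lambda_i-\lambda_i^\circ)\le C(\lambda)+\epsilon/2.$$

Let $X-g^\circ(X)$ be optimal for $\lambda^\circ$, with $g_i^\circ=0$ when $\lambda_i^\circ=0$. Minimaxity gives $E_\mu|g^\circ|^2_{\lambda^\circ}\le4$ for all $\mu$, so the integrals of $|g^\circ|^2$ over unit balls are bounded.

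Minimaxity is preserved when $g^\circ$ is translated, and when translates are averaged. We may therefore convolve $g^\circ$ with a smooth probability density of small support. The result is bounded and Lipschitz, and its risk at the origin is within $\epsilon/2$ of $C(\lambda^\circ)$. Now use (3.2) to combine it with the estimator $X$ for the weights $\lambda-\lambda^\circ$. Only finitely many functions $g^\circ$ occur, so one $K$ serves for all $\lambda$. ∎

In the next theorem, "distance" means the supremum distance between distribution functions.

*Theorem 1:* (a) Let $\mathcal M$ be regular. Every procedure with $r_{\mathcal L}(P_\theta)\le\bar r(P_\theta)$ satisfies

$$r_{\mathcal M}(\theta)\ge\hat r+C(\lambda).\tag{3.3}$$

(b) Let $\mathcal M_1,\mathcal M_2,\dots$ be a finite or countable list of regular models in dimension $p$, and let $\epsilon>0$. There is a safe, randomized, linear procedure such that

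$$r_{\mathcal M_j}(\theta)\le\hat r+C(\lambda)+\epsilon\bar r\tag{3.4}$$

at every $P_\theta\in\mathcal M_j$ having positive distance from the models earlier in the list. Here $\hat r$ and $\lambda$ refer to $\mathcal M_j$. In particular, for a single model, (3.4) holds at every $\theta$.

*Proof of (a):* Write $\hat\psi=B\chi$ and $D_\theta=A\xi$, where the components of $\chi$ and $\xi$ together are orthonormal under $P=P_\theta$, and $A'HA$ is diagonal. Apart from zeros, its diagonal is $\lambda$.

For any vectors $\nu$ and $\mu$,

$$\nu'\chi+\mu'\xi=h'\tilde x(y-\pi)+k(x),\qquad h=B\nu+A\mu,\tag{3.5}$$

where $k$ is continuous, square integrable and of mean zero. Let $k_n$ be $k$ clipped at $\pm n^{1/4}$ and recentered. The coefficient $b+h/\sqrt n$ and the density $f(1+k_n/\sqrt n)$ define a sequence converging to $P$ with score (3.5). When $\mu=0$ we use instead a sequence $P_{\theta+t/\sqrt n}$ with the same score.

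By local asymptotic normality [20, Ch. 7], the likelihood ratios of these sequences converge jointly in distribution under $P$ to

$$L=\exp\{\nu'U+\mu'X-\tfrac12|\nu|^2-\tfrac12|\mu|^2\},\tag{3.6}$$

where $U$ and $X$ are independent standard normal vectors.

Take finitely many such sequences, indexed by $j$, and positive numbers $a_j$. By (2.1), every classification rule satisfies

$$\sum_j a_j\,n\text{Reg}_{nj}\ge n\int\min\Big(\sum_j a_jF_{nj}^+,\ \sum_j a_jF_{nj}^-\Big)dx\equiv J_n(a).$$

In the coordinates of Lemma 1, put $t=t_0+u/\sqrt n$. Then

$$\sqrt nF_{nj}\to\frac\gamma2(u-u_j)f(t_0,v),\qquad u_j\equiv-h_j'\tilde x/\gamma.$$

Also,

$$\int\min\Big(\sum a_j(u-u_j)^+,\sum a_j(u-u_j)^-\Big)du=\frac12\sum a_j(u_j-\bar u)^2,$$

where a bar denotes the $a$-weighted mean. So, whenever $a^{(n)}\to a$, Fatou's lemma gives

$$\liminf J_n(a^{(n)})\ge J(a)\equiv\sum a_j(h_j-\bar h)'H(h_j-\bar h).$$

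Now take $a_j$ to be a fixed weight $w_j>0$ times the $j$th likelihood ratio. For $z_j\ge0$ we have $\sum a_j\min(z_j,c)\ge\min(\sum a_jz_j,\ c\min a_j)$. Skorokhod representation, Fatou's lemma and monotone convergence in $c$ then yield

$$\sum_jw_j\lim_c\limsup_nE_{nj}\min(n\text{Reg}_{nj},c)\ge E\,J\big((w_jL_j)_j\big).\tag{3.7}$$

The right side is the Bayes risk, under the weights $w_j$ and loss matrix $H$, for estimating $B\nu+A\mu$ from $U\sim N(\nu,I)$ and $X\sim N(\mu,I)$.

Choose product weights: a finitely supported probability distribution for $\nu$, and weights $w_0,\dots,w_l$ on points $\mu^0=0,\mu^1,\dots,\mu^l$. The two posterior variances add. The Bayes risk for $B\nu$ can be made arbitrarily close to $\operatorname{tr}B'HB=\hat r$ by approximating a diffuse normal prior.

On the left of (3.7), the terms with $\mu=0$ are bounded by $r_{\mathcal M}(\theta)$ and the others by $\bar r$. Subtracting $\hat r\sum w_j$ gives

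$$w_0\{r_{\mathcal M}(\theta)-\hat r\}+\sum_{j\ge1}w_j\sum_i\lambda_i\ \ge\ \inf_\delta\sum_{j\ge0}w_jR_\lambda(\mu^j,\delta).$$

This holds for all weights. By the separating hyperplane theorem, for every $\epsilon>0$ there is a $\delta$ with

$$R_\lambda(0,\delta)\le r_{\mathcal M}(\theta)-\hat r+\epsilon,\qquad R_\lambda(\mu^j,\delta)\le\textstyle\sum\lambda_i+\epsilon\quad(j\ge1).$$

The sets of such $\delta$ are weakly compact, as in Lemma 2, and have the finite intersection property as $\epsilon$ and the points vary. A common element has risk at most $r_{\mathcal M}(\theta)-\hat r\le\sum\lambda_i$ at the origin, and is minimax. This proves (3.3).

*Proof of (b):* Divide the training set into two blocks of size $m=\lfloor n^{9/10}\rfloor$ and a main block of size $N=n-2m$. Fix a small $\kappa>0$.

From the first block compute the logistic estimate $\tilde b$. Select the first $j\le n$ for which $\mathcal M_j$ is within distance $m^{-1/4}$ of the empirical distribution, and estimate its parameter by $\tilde\theta$. Put

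$$d=D_{\tilde\theta}\,1\{|D_{\tilde\theta}|\le n^{1/5}\},$$

or $d=0$ if no model is selected.

From the second block form the sample analogues $\tilde V,\tilde\Omega,\tilde\Gamma$ of

$$\bar V,\qquad\Omega\equiv\operatorname{Cov}d,\qquad\Gamma\equiv E\bar\psi d',$$

using $\tilde b$ for $b$. Also form

$$\tilde H=\frac1{8\sqrt m}\sum\tilde x_i\tilde x_i'\,1\{|\tilde b'\tilde x_i|\le m^{-1/2}\}.$$

From the main block compute the logistic estimate $\bar b$ and

$$X_n=(\tilde\Omega+\kappa\tilde V)^{-1/2}\Big\{N^{-1/2}\sum d(y_i,x_i)+(\kappa\tilde V)^{1/2}Z_0\Big\},$$

where $Z_0$ is an independent standard normal vector. Put

$$A_n=\tilde\Gamma(\tilde\Omega+\kappa\tilde V)^{-1/2},\qquad\Lambda_n=A_n'\tilde HA_n.$$

Let $g_n$ be the function of Lemma 2(b) for the loss matrix $\Lambda_n/\max(\operatorname{tr}\Lambda_n,\operatorname{tr}\tilde H\tilde V)$. The procedure uses the coefficient vector

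$$b^*=\bar b-A_n\,g_n(X_n)/\sqrt N.\tag{3.8}$$

It is defined arbitrarily if any of these quantities fails to exist, an event of vanishing probability.

*Safety.* Let $P_n\to P$. Whatever model was selected, $|d|\le n^{1/5}$. Since $x$ has bounded fourth moments, $\tilde V,\tilde\Omega,\tilde\Gamma$ differ from their values under $P_n$ by $O_P(n^{2/5}m^{-1/2})=o_P(1)$. Given $\tilde b$, the mean of $\tilde H$ tends to $H$ and the variances of its entries are $O(m^{-1/2})$.

The truncated loss is bounded. We may therefore condition on the first two blocks and pass to subsequences, treating these errors as deterministic and tending to zero.

Put $\mu_n=EX_n$. The matrices $A_n$ are bounded, since up to $o(1)$ they are cross-covariances of vectors with bounded covariance. So we may assume $A_n\to A_\infty$. Lindeberg's theorem gives

$$\big(\sqrt N(\bar b-b_n),\ X_n-\mu_n\big)\to(Y_0+A_\infty Z,\ Z)$$

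in distribution, where $Z\sim N(0,I)$ and $Y_0\sim N(0,\bar V-A_\infty A_\infty')$ are independent.

The functions $g_n(\mu_n+\cdot)$ are uniformly bounded and uniformly Lipschitz, however large $\mu_n$ may be. Lemma 1 therefore gives

$$E\min\{n\text{Reg}_{P_n}(b^*),c\}\le\bar r-\operatorname{tr}\Lambda_n+R_{\Lambda_n}\big(\mu_n,\,X-g_n(X)\big)+o(1).\tag{3.9}$$

By minimaxity the right side is at most $\bar r+o(1)$. The procedure is safe.

*Efficiency.* Let $P_n=P_{\theta_n}\in\mathcal M_j$ with $\theta_n\to\theta$ as in the statement. With probability tending to one, model $j$ is selected, and $\tilde\theta-\theta_n=O_P(m^{-1/2})$.

The function $\theta'\mapsto E_{\theta'}D_{\tilde\theta}$ vanishes at $\tilde\theta$. So does its gradient, because $D_{\tilde\theta}$ is orthogonal to the scores. Thus $E_{\theta_n}D_{\tilde\theta}=O_P(1/m)$. By the fourth moment bound on $D_{\tilde\theta}$, truncation changes this mean by $O_P(n^{-3/5})$. Hence $\mu_n\to0$.

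Both $\Omega$ and $\Gamma$ tend to $W$, so

$$W-\kappa\bar V\le A_\infty A_\infty'=W(W+\kappa\bar V)^{-1}W\le W.$$

The limiting eigenvalues of $\Lambda_n$ therefore differ from $\lambda$ by at most $\kappa\bar r$ in total. By homogeneity and uniform continuity of $C$, the right side of (3.9) is at most $\hat r+C(\lambda)+3\epsilon\bar r+o(1)$, once $\kappa$ is small enough in terms of $p$ and $\epsilon$. Replace $\epsilon$ by $\epsilon/3$. ∎

The function $D_\theta$ is the influence function of the difference between the logistic and maximum likelihood estimates. So $X_n$ is essentially that difference, standardized. Estimating $\mu$ by $X$ corresponds to logistic regression, and estimating it by zero corresponds to maximum likelihood.

## 4. THE UNAVOIDABLE LOSS IN A GENERAL MODEL

It remains to evaluate $C(\lambda)$. Suppose $\lambda_1>0$, and define

$$\tau\equiv\frac{\sum\lambda_i}{\lambda_1},\qquad I(\lambda)\equiv\max_{0\le\eta<1}\Big\{\eta\tau+\frac12\sum\log\Big(1-\frac{\eta\lambda_i}{\lambda_1}\Big)\Big\}.\tag{4.1}$$

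For independent standard normal $Z_i$, the number $I(\lambda)$ is the Chernoff exponent of the event that $\sum\lambda_iZ_i^2$ exceeds twice its mean. Taking $\eta=\frac12$ and using concavity of the logarithm shows that $I(\lambda)\ge\tau(1-\log2)/2$.

*Theorem 2:* (a) If at most two weights are positive, then $\rho(\lambda)=1$. Otherwise $0<\rho(\lambda)<1$.

(b) Always $C(\lambda)\le\lambda_1+\lambda_2$.

(c) There is an absolute constant $K$ such that, for $\tau\ge5$,

$$\exp\{-I(\lambda)-K(\tau\log\tau)^{1/2}\}\le\rho(\lambda)\le\exp\{-I(\lambda)\}\le(2/e)^{\tau/2}.\tag{4.2}$$

*Proof:* By (3.2), the gain $\sum\lambda_i-C(\lambda)$ is nondecreasing in each weight. For equal weights, $X$ is admissible in dimensions one and two [18], so the gain is zero there. In higher dimensions the James–Stein estimator [14] is minimax and has risk 2 at the origin. Also $C>0$, because the infimum is attained and $\delta=0$ is not minimax. This proves (a).

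For (b), put $\lambda_{p+1}=0$. Subadditivity gives

$$C(\lambda)\le\sum_k(\lambda_k-\lambda_{k+1})\min(k,2)=\lambda_1+\lambda_2.$$

For (c), scale so that $\lambda_1=1$, and put $Q=|X|_\lambda^2$. The maximizer $\eta$ in (4.1) satisfies $\sum\lambda_i/(1-\eta\lambda_i)=2\tau$, whence $\eta\ge\frac12$.

*Upper bound.* Take $\delta=(1-a/Q)^+X$ with $a=2\tau-4$. By Stein's identity [19], the risk of $X-g(X)$ is

$$\tau+E\Big\{|g|_\lambda^2-2\sum\lambda_i\,\partial g_i/\partial x_i\Big\}.$$

The quantity in braces is $Q-2\tau<0$ when $Q<a$. It is at most $(a/Q)(a-2\tau+4)=0$ when $Q>a$. So $\delta$ is minimax. Since $u^2\le16(e\eta)^{-2}e^{\eta u/2}$ for $u\ge0$,

$$\rho(\lambda)\le\frac{E_0\{(Q-a)^+\}^2}{a\tau}\le\frac{16e^{2\eta-2}}{\eta^2a\tau}\,e^{-I}\le\frac{64}{30e}\,e^{-I}<e^{-I}.$$

*Lower bound.* We use the inequalities of [15, Lemma 1]. For $w_i\ge0$ and $z>0$, the sum $\sum w_i(Z_i^2-1)$ exceeds $2|w|\sqrt z+2z\max w_i$ with probability at most $e^{-z}$. It falls below $-2|w|\sqrt z$ with probability at most $e^{-z}$.

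Let $\delta$ be minimax, and let $\mu$ lie in the shell $\tau+1\le|\mu|_\lambda^2\le\tau+2$. For a suitable absolute constant $K_1$, the event

$$\mathcal E=\{Q\le2\tau+K_1(\tau\log\tau)^{1/2}\}$$

fails with $\mu$-probability at most $1/(2\tau+4)$. This follows from the first inequality and a normal tail bound for the cross term in $Q$. Therefore

$$1\le|\mu|^2_\lambda-R_\lambda(\mu,\delta)=E_\mu\{2\langle\delta,\mu\rangle_\lambda-|\delta|_\lambda^2\}\le2(\tau+2)^{1/2}E_\mu\{|\delta|_\lambda;\mathcal E\}+\tfrac12.$$

It follows that $E_\mu\{|\delta|_\lambda^2;\mathcal E\}\ge1/\{16(\tau+2)\}$.

Now give the $\mu_i$ independent $N(0,v_i)$ distributions, with $v_i=\eta\lambda_i/(1-\eta\lambda_i)$. The marginal density of $X$ relative to $N(0,I)$ is $\exp\{I+\eta(Q-2\tau)/2\}$. Bounding this on $\mathcal E$ gives

$$\frac{\text{prob}\{\mu\in\text{shell}\}}{16(\tau+2)}\le\exp\{I+K_1(\tau\log\tau)^{1/2}\}\,R_\lambda(0,\delta).$$

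It suffices to show that the shell has probability at least $\exp\{-K_2(\tau\log\tau)^{1/2}\}$.

Write $|\mu|_\lambda^2=w_1Z_1^2+Y$, where $w_i=\lambda_iv_i$ and $Y=\sum_{i\ge2}w_iZ_i^2$. Here $\sum w_i=\tau$ and $1\le w_1=\max w_i\le\tau$. Markov's inequality gives $\text{prob}\{Y\le\tau+1\}\ge2/(\tau+1)$. Put $z=\log(\tau+1)$. By the lower tail inequality,

$$\tau-w_1-2(w_1\tau z)^{1/2}\le Y\le\tau+1$$

with probability at least $1/(\tau+1)$.

Given such a $Y$, the shell is reached when $Z_1^2$ falls in a certain interval of length $1/w_1\ge1/\tau$, contained in $[0,\,3+2(\tau z)^{1/2}]$. The form of the $\chi_1^2$ density gives the required bound. ∎

In the normal model $\tau$ grows linearly in $p$, for any fixed $\Delta$ and population probabilities. So the unavoidable fraction of the loss is exponentially small in $p$, whether or not the populations are equally likely.

For $p\ge3$ equal weights, Stein's identity evaluates the risk at the origin of the estimator just used. This gives the bound tabulated in Section 1,

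$$\rho_p\le2\,\text{prob}\{\chi_p^2>2p-4\}-\text{prob}\{\chi^2_{p+2}>2p-4\}.\tag{4.3}$$

## 5. EQUALLY LIKELY NORMAL POPULATIONS

With equal weights the error term in (4.2) can be removed altogether. Put $S=|X|^2$ and $\zeta=|\mu|^2$. Let $q_\zeta$ and $G_\zeta$ be the density and upper tail probability of $S$, a noncentral $\chi_p^2$ variable. Define $T=T_p$ as the largest number for which

$$\tfrac12p\,G_\zeta(T)\ge\zeta-p\qquad\text{for all }p<\zeta\le5p/4.\tag{5.1}$$

The reason for this definition is that the estimate zero overshoots the permitted risk by $\zeta-p$, while switching to the James–Stein estimate when $S>T$ saves about $p/2$ on each such occasion.

Write $\sigma(u)=1/(1+e^{-u})$.

*Theorem 3:* As $p\to\infty$, both relations in (1.5) hold. For each fixed $c<5$, the estimator

$$\delta_c(X)=\sigma\Big(\frac{S-T_p-c}4\Big)\Big(1-\frac{p-2}S\Big)^+X\tag{5.2}$$

is minimax for all large $p$, and its risk at the origin is asymptotic to $e^{(5-c)/4}p\rho_p$.

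*Proof:* Put $\ell=(p\log p)^{1/2}$.

*Preliminary estimates.* If $\mu$ is uniform on the sphere $|\mu|^2=\zeta$, its posterior mean is $a(S)X$, where

$$a(s)=2\frac d{ds}\log\frac{q_\zeta(s)}{q_0(s)}=\Big(\frac\zeta s\Big)^{1/2}\frac{I_{p/2}(\sqrt{\zeta s})}{I_{p/2-1}(\sqrt{\zeta s})}$$

and $I_\nu$ is the modified Bessel function. For $\nu\ge0$ and $x>0$ we have the bounds [1]

$$\frac x{\nu+1+\{(\nu+1)^2+x^2\}^{1/2}}\le\frac{I_{\nu+1}(x)}{I_\nu(x)}\le\frac x{\nu+(\nu^2+x^2)^{1/2}}.$$

They show that $sa^2+p'a=\zeta$ for some $p'\in[p-2,p]$.

Consider the window $|\zeta-p|\le20\ell$, $|s-2p|\le100\ell$. For these $\zeta$, Chernoff bounds show that $S$ leaves the window with probability $O(p^{-400})$. This is negligible below, where the probabilities of interest are at least $p^{-50}$. Uniformly in the window, Taylor expansion gives

$$\begin{aligned}a&=\frac12+\frac{\zeta-p}{3p}-\frac{s-2p}{12p}+O\Big(\frac{\log p}p\Big),\\ sa^2&=\frac p2+\frac{2(\zeta-p)}3+\frac{s-2p}{12}+O(\log p),\\ (\log q_\zeta)'(s)&=\frac{p-2}{2s}-\frac12+\frac a2=-\frac{s-p-\zeta}{6p}+O\Big(\frac{\log p}p\Big).\end{aligned}\tag{5.3}$$

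Integrate the last line and normalize. This shows that $q_\zeta$ is $1+o(1)$ times the $N(p+\zeta,6p)$ density, uniformly in the window.

Let $T(\zeta)$ solve $G_\zeta(T(\zeta))=2(\zeta-p)/p$. Then $T=\min T(\zeta)$. The minimum is attained, say at $\zeta^*$, because $T(\zeta)\to\infty$ as $\zeta\downarrow p$.

If $\zeta-p\le3\ell$, the prescribed tail probability is at most $p^{-1/2+o(1)}$, so $T(\zeta)\ge p+\zeta+(\sqrt6-o(1))\ell$. Equality holds to this order at $\zeta=p+\sqrt p$. For larger $\zeta$ the prescribed probability is at most $\frac12$, so $T(\zeta)\ge2p+(3-o(1))\ell$. Consequently

$$T=2p+(\sqrt6+o(1))\ell,\qquad\zeta^*=p+o(\ell).\tag{5.4}$$

Suppose $\zeta=p+o(\ell)$. The normal approximation gives $E_\zeta\{S-T\mid S>T\}=o(\ell)$ and $q_\zeta(T)\sim G_\zeta(T)(T-2p)/(6p)$. Hence, by (5.3),

$$E_\zeta\{Sa^2;\,S>T\}=\tfrac12p\,\{G_\zeta(T)+(1+o(1))q_\zeta(T)\}.\tag{5.5}$$

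Also $(\log q_\zeta)'=o(1)$ throughout the window. So if bounded functions $k_p$ converge pointwise to $k$, and are dominated in the window by a multiple of $e^{-|u|/5}$, then

$$E_\zeta\{Sa^2k_p(S-T)\}=\tfrac12p\,q_\zeta(T)\Big\{\int k(u)\,du+o(1)\Big\}.\tag{5.6}$$

With $\sigma=\sigma((u-c)/4)$, the integrals we need are

$$\int(\sigma-1\{u>0\})\,du=-c,\qquad\int\sigma(1-\sigma)\,du=4.\tag{5.7}$$

Finally, $(\log q_0)'\to-\frac14$ near $T$, and $G_0(T+c)\sim4q_0(T+c)$ for fixed $c$.

*Lower bound.* Take $\zeta=\zeta^*$, and put

$$w=\frac{q_0(T+5)}{q_\zeta(T+5)},\qquad\omega(s)=\frac{wq_\zeta(s)}{q_0(s)+wq_\zeta(s)}.$$

Let $\delta$ be any minimax estimator. Averaging its risk over the sphere gives $\zeta-p-E_\zeta\{2a\delta'X-|\delta|^2\}\le0$. Add $w$ times this quantity to $E_0|\delta|^2$, and minimize pointwise in $\delta$. The result is

$$E_0|\delta|^2\ge w\big[\zeta-p-E_\zeta\{Sa^2\omega(S)\}\big].$$

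Since $a/2=\frac14+o(1)$ in the window, $\omega(T+u)=\sigma\{(1+o(1))(u-5)/4\}$ there. Equality holds in (5.1) at $\zeta^*$. So (5.5)–(5.7) give

$$E_\zeta\{Sa^2\omega\}=\zeta-p+\tfrac12p\,q_\zeta(T)\{1-5+o(1)\}.$$

Therefore

$$E_0|\delta|^2\ge(2+o(1))\,p\,q_0(T+5)\sim\tfrac12p\,G_0(T+5).\tag{5.8}$$

*Risk of $\delta_c$ at the origin.* Write $\delta_c=\sigma jX$, with $j=(1-(p-2)/S)^+$, and substitute $s=T+c+u$. Then $sj^2/p\to\frac12$ and $q_0(s)/q_0(T+c)\to e^{-u/4}$.

For large $p$, the density ratio is at most $e^{.3|u|}$ when $u<0$, and at most $e^{-u/4}$ when $u>0$. Dominated convergence gives

$$E_0|\delta_c|^2\sim\tfrac12p\,q_0(T+c)\int\sigma(u/4)^2e^{-u/4}du=2p\,q_0(T+c).\tag{5.9}$$

This is asymptotic to $e^{(5-c)/4}$ times the bound (5.8).

*Minimaxity of $\delta_c$.* There are three ranges of $\zeta$.

(i) Let $\zeta\le p-20\ell$. Then $S\le2p$ except with probability $O(p^{-30})$, and $\sigma\le e^{-\ell/2}$ on that event. So $E|\delta_c|^2\le p^{-10}$, and the risk is at most $(\sqrt\zeta+p^{-5})^2<p$.

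(ii) Let $\zeta\ge p+20\ell$. By convexity the risk is at most $E|jX-\mu|^2+\zeta E(1-\sigma)$. The first term is at most the James–Stein risk $p-(p-2)^2E(1/S)$, and hence at most $p-(p-2)^2/(p+\zeta)$.

For the second term, use

$$1-\sigma\le e^{-t(S-T-5)}\quad(0\le t\le\tfrac14),\qquad Ee^{-t(S-p-\zeta)}\le e^{t^2(p+2\zeta)}.$$

Taking $t=(p+\zeta-T-5)/(2p+4\zeta)$ gives

$$E(1-\sigma)\le\exp\{-(\zeta-p)^2/(48\zeta)\}\le\zeta^{-2}$$

for large $p$. The risk is again less than $p$.

(iii) Let $|\zeta-p|\le20\ell$. The risk is $\zeta-\mathcal G$, where

$$\mathcal G=E_\zeta\{Sa^2(2\sigma-\sigma^2)+2Sa(j-a)\sigma(1-\sigma)-\sigma^2S(j-a)^2\}.$$

In the window $j-a=O(\ell/p)$. The second and third terms thus contribute $O(\ell\,q_\zeta(T))$ and $O(G_\zeta(T)\log p)$, respectively.

We must show that $\mathcal G\ge\zeta-p$. It is enough to do so along sequences for which $(\zeta-p)/\ell$ converges. If the limit is zero, both contributions just bounded are $o(p\,q_\zeta(T))$, and (5.5)–(5.7) give

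$$\mathcal G=\tfrac12p\,\{G_\zeta(T)+(5-c+o(1))q_\zeta(T)\}.$$

This is positive, and by (5.1) it is at least $\zeta-p$.

If the limit is not zero, we still have $\mathcal G\sim\frac12pG_\zeta(T)>0$, which suffices when the limit is negative. When it is positive, (5.4) gives $G_\zeta(T)\ge p^{-1/2+\epsilon}$ for some $\epsilon>0$. Then $\mathcal G>20\ell$ for large $p$.

Thus $\delta_c$ is minimax. Letting $c\uparrow5$ in (5.9) and comparing with (5.8) completes the proof. ∎

Stirling's formula turns (1.5) into

$$\log\rho_p=-\tfrac12(1-\log2)\,p-(1+o(1))\big(\tfrac38\,p\log p\big)^{1/2}.\tag{5.10}$$

The logarithm of the bound (4.3) has the same first term, followed only by $O(\log p)$. So that bound exceeds $\rho_p$ by more than any power of $p$. On the other hand, (1.5) is a large-$p$ formula, and should not replace (4.3) in the range of our tabulation.

*Corollary:* For equally likely normal populations, the supremum of the efficiencies of safe procedures is (1.4). If $\Delta^2=\alpha p$ with $\alpha>0$ fixed, then as $p\to\infty$ this supremum tends to one for $\alpha\le4(1-\log2)$, and to zero for larger $\alpha$.

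*Proof:* By Theorem 1, the infimum of the regret over safe procedures is $\hat r+\rho_p(\bar r-\hat r)$, which gives (1.4). As $\Delta\to\infty$, (1.3) is asymptotic to a constant times $\Delta e^{-\Delta^2/8}$. Compare this with (5.10). ∎

## 6. CHOICE, AND SAFETY IN THE STRONG SENSE

A natural alternative to (3.8) is to test the model and then use one estimate or the other. Preliminary test estimators of a normal mean are known to be unsatisfactory [17]. Here no safe selection rule helps at all, whatever statistic it uses.

One might also ask for safety of the whole distribution of the regret, in the spirit of the strong form of efficiency in [10, Section 4]. This too removes the gain. Part (b) below is the counterpart for discrimination of a theorem of Brown and Hwang [8] on the normal mean.

*Theorem 4:* The following statements hold in every dimension.

(a) Let $\mathcal M$ be regular, and let $\hat b$ have influence function $\hat\psi$ at $P_\theta$. If a safe procedure always reports either $\hat b$ or $\bar b$, then $r_{\mathcal M}(\theta)=\bar r$.

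(b) Let $P$ be a normal model with equally likely populations. Suppose that a linear procedure $b^*$ satisfies

$$\limsup_n P_n\{n\text{Reg}_{P_n}(b^*)>u\}\le\lim_nP_n\{n\text{Reg}_{P_n}(\bar b)>u\}$$

for all $u$ and all $P_n\to P$ in $\mathcal L$. Then $n\{\text{Reg}_P(b^*)-\text{Reg}_P(\bar b)\}\to0$ in $P$-probability.

*Proof of (a):* Use the notation of (3.5) and (3.6). Along a subsequence, under $P_\theta$, the two normalized estimation errors and the indicator that $\hat b$ is chosen converge jointly to $(BU,\ BU+AX,\ \iota)$.

By Le Cam's third lemma [20, Theorem 6.6], under the alternative $(\nu,\mu)$ the vectors $U$ and $X$ acquire the means $\nu$ and $\mu$. The conditional law of $\iota$ given $(U,X)$ is unchanged. By Lemma 1, the mean of the limiting regret exceeds $\bar r$ by

$$E\,\iota\,\{2\langle X,\mu\rangle_\lambda-|X|_\lambda^2-2X'A'HB(U-\nu)\}.\tag{6.1}$$

Safety makes this nonpositive.

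Average over independent $\mu\sim N(0,2I)$ and $\nu\sim N(0,M^2I)$. We have $E\{\mu\mid X\}=2X/3$ and $E\{U-\nu\mid U\}=U/(1+M^2)$. It follows that $E\,\iota|X|^2_\lambda=O(1/M)$.

The same bound holds when $\mu=0$, because the ratio of the $N(0,I)$ density to the $N(0,3I)$ density is bounded. So at $\mu=0$ the average of (6.1) over $\nu$ is $O(1/M)$. These alternatives lie in $\mathcal M$, and letting $M\to\infty$ gives $r_{\mathcal M}(\theta)\ge\bar r$. The reverse inequality follows from safety.

*Proof of (b):* Rescale $b^*$ to have length $|b|$. On that sphere, $\text{Reg}_P$ is continuous, vanishes only at $b$, and has a nondegenerate quadratic expansion there. So the hypothesis makes $\sqrt n(b^*-b)$ tight under $P$.

Let $v$ be the common nonzero eigenvalue of $H\bar V$. Choose a $p\times(p+1)$ matrix $\Pi$ with $\Pi'\Pi=H/v$ and $\Pi\bar V\Pi'=I$. Let $(Y,G)$ be any subsequential limit in distribution of

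$$\big(\sqrt n\,\Pi(\bar b-b),\ \sqrt n\,\Pi(b^*-\bar b)\big).$$

The alternative with score $z'\Pi\bar\psi$ has limiting likelihood ratio $\exp(z'Y-|z|^2/2)$ and limiting regret $v|Y+G-z|^2$. By hypothesis this regret is stochastically at most $v\chi_p^2$. Hence, for $0<t<1$,

$$E\exp\{z'Y-\tfrac12|z|^2+\tfrac12t|Y+G-z|^2\}\le(1-t)^{-p/2}.$$

Put $z=-a/(1-t)$ for a fixed vector $a$, and drop the nonnegative term $t|Y+G|^2/2$. This leaves

$$E\exp\Big\{-a'Y+\frac{t\,a'G-|a|^2/2}{1-t}\Big\}\le(1-t)^{-p/2}.$$

As $t\uparrow1$, the left side grows exponentially in $1/(1-t)$ unless $a'G\le|a|^2/2$ almost surely. That inequality therefore holds for all rational $a$, which forces $G=0$. Lemma 1 completes the proof. ∎

## REFERENCES

[1] Amos, D.E., "Computation of Modified Bessel Functions and Their Ratios," *Mathematics of Computation*, 28 (1974), 239–51.

[2] Armstrong, T.B., Kline, P. and Sun, L., "Adapting to Misspecification," *Econometrica*, 93 (2025).

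[3] Berger, J., "Bayesian Robustness and the Stein Effect," *Journal of the American Statistical Association*, 77 (1982), 358–68.

[4] Berger, J., *Statistical Decision Theory and Bayesian Analysis*, 2nd ed., New York: Springer, 1985.

[5] Bhattacharya, P.K., "Estimating the Mean of a Multivariate Normal Population with General Quadratic Loss Function," *Annals of Mathematical Statistics*, 37 (1966), 1819–24.

[6] Bickel, P.J., "Parametric Robustness: Small Biases Can Be Worthwhile," *Annals of Statistics*, 12 (1984), 864–79.

[7] Bouchard, G. and Triggs, B., "The Tradeoff Between Generative and Discriminative Classifiers," *Proceedings of COMPSTAT* (2004), 721–8.

[8] Brown, L.D. and Hwang, J.T., "Universal Domination and Stochastic Domination: U-Admissibility and U-Inadmissibility of the Least Squares Estimator," *Annals of Statistics*, 17 (1989), 252–67.

[9] Cheng, X., Liao, Z. and Shi, R., "On Uniform Asymptotic Risk of Averaging GMM Estimators," *Quantitative Economics*, 10 (2019), 931–79.

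[10] Efron, B., "The Efficiency of Logistic Regression Compared to Normal Discriminant Analysis," *Journal of the American Statistical Association*, 70 (1975), 892–8.

[11] Hansen, B.E., "Efficient Shrinkage in Parametric Models," *Journal of Econometrics*, 190 (2016), 115–32.

[12] Hjort, N.L., "Estimation in Moderately Misspecified Models," arXiv:2603.24632.

[13] Hodges, J.L. and Lehmann, E.L., "The Use of Previous Experience in Reaching Statistical Decisions," *Annals of Mathematical Statistics*, 23 (1952), 396–407.

[14] James, W. and Stein, C., "Estimation with Quadratic Loss," *Proceedings of the Fourth Berkeley Symposium*, 1 (1961), 361–79.

[15] Laurent, B. and Massart, P., "Adaptive Estimation of a Quadratic Functional by Model Selection," *Annals of Statistics*, 28 (2000), 1302–38.

[16] Mai, X. and Liao, Z., "High Dimensional Classification via Regularized and Unregularized Empirical Risk Minimization: Precise Error and Optimal Loss," arXiv:1905.13742.

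[17] Sclove, S.L., Morris, C. and Radhakrishnan, R., "Non-Optimality of Preliminary-Test Estimators for the Mean of a Multivariate Normal Distribution," *Annals of Mathematical Statistics*, 43 (1972), 1481–90.

[18] Stein, C., "Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution," *Proceedings of the Third Berkeley Symposium*, 1 (1956), 197–206.

[19] Stein, C., "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9 (1981), 1135–51.

[20] van der Vaart, A.W., *Asymptotic Statistics*, Cambridge: Cambridge University Press, 1998.
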